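# Mediators and Determinants in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra and Halpern give every counterfactual formula a unique probability in a causal Bayesian network (CBN) by treating the rows of its conditional probability tables as independent. These probabilities change when the arrow from a treatment to an outcome is resolved into intermediate steps, even though no experiment on the two variables can detect the steps. We determine exactly what does not change: the linear combinations of certain counterfactual determinants. We characterize the graphs of hidden variables in which these queries are identified, and we show that the determinantal identities are the only equality constraints, linear or nonlinear, that survive arbitrary chains of mediators. We also obtain sharp bounds on multivalued probabilities of causation, and show that a monotone response is possible exactly when the treatment–outcome table is totally nonnegative. Finally, we prove that no other way of extending CBNs to Markovian causal models makes more queries insensitive to mediators.

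## 1 Introduction

An arrow in a causal model usually abbreviates a process. A drug is absorbed, reaches a tissue, and alters it before the patient recovers, and a modeler may record all of these stages or none. For interventions on the drug, the choice is harmless, because the stages can be summed out. This paper asks when it is harmless for counterfactuals.

The question needs a rule for evaluating counterfactuals in a *causal Bayesian network* (CBN). Galhotra and Halpern (2024) provide one. In addition to the usual independence between the mechanisms of different variables, they assume independence between the rows of each *conditional probability table* (cpt). Every counterfactual probability can then be computed from the cpts of all the variables. Beckers (2025) develops a closely related semantics. Under this rule, the network $X\to Y$ makes the potential outcomes of $Y$ independent. The network $X\to Z\to Y$ generally does not, because two treatments that produce the same value of $Z$ must produce the same value of $Y$.

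We show that the queries unaffected by mediators are exactly the linear combinations of certain determinants. One example is the probability that a treatment improves an ordinal outcome minus the probability that it worsens it. The result extends to every directed acyclic graph (dag) of hidden variables. Depending on a simple graphical condition, the identified queries about a treatment and an outcome are all queries, the determinantal queries, or only the interventional ones.

We then prove that nothing else is preserved. With $m$ treatments, $n$ outcomes, and any positive treatment–outcome table, chains of $m-1$ mediators fill an open subset of the affine space defined by the determinantal identities. This space has dimension $n^m-\binom{m+n-1}{m}$. Nor would another semantics do better. Suppose that a rule for evaluating counterfactuals keeps the mechanisms of different variables independent. If it makes some query insensitive to mediators, then that query is determinantal, and the rule gives it the Galhotra–Halpern value.

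The closest earlier work is that of Dawid, Humphreys, and Musio (2019). Without assuming independence within cpts, they find the best bounds on the probability of causation that any chain of binary mediators between binary variables can yield. For the case where mediators are not observed in the individual concerned, we solve this problem for arbitrary finite ranges and a larger class of graphs, and the answer changes. Demuru, Musio, and Dawid (2026) allow general outcomes, with one binary mediator whose cpts are known. Watson and Beckers (2026) bound probabilities of causation for binary variables under Beckers's semantics when there is a hidden common cause. The determinantal queries cannot be seen with a binary outcome, where they reduce to interventional queries.

Our tools have a long history. That the determinants are preserved along a chain is a form of the identity of Karlin and McGregor (1959), Lindström (1973), and Gessel and Viennot (1985). The formula in Theorem 5.2 is the one Warren (2007) found for coalescing Brownian motions; see Śniady and Urbán (2026) for recent extensions. The connection between total nonnegativity and planar networks is also classical (Brenti 1995). Our main contributions are the converses to the determinantal identity, the graphical criterion, and the sharp bounds.

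Section 2 fixes notation. Section 3 characterizes the identified queries, and Section 4 shows that there are no further equality constraints. Section 5 treats inequalities and monotonicity. Section 6 drops independence within cpts.

## 2 CBNs and Response Functions

A CBN consists of a finite dag whose nodes are variables with finite ranges, together with a cpt for each variable $V$. The cpt has one *row* for each setting of the parents $Pa(V)$, and each row is a distribution on the range of $V$.

A *response function* for $V$ is a map $F_V$ from settings of $Pa(V)$ to values of $V$ (Balke and Pearl 1994). Choosing a response function for every variable determines the value of every variable under every intervention. We write $Y_x$ for the value of $Y$ under $X\gets x$, so the formula $[X\gets x](Y=y)$ holds iff $Y_x=y$.

A *Markovian model* of a CBN is a family of mutually independent random response functions such that each $F_V(z)$ is distributed according to row $z$ of the cpt for $V$. The *independent model* is the one in which all the values $F_V(z)$, over all $V$ and $z$, are mutually independent. It gives formulas the probabilities defined by Galhotra and Halpern through their i-compatible models. We use the independent model until Section 6.

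We write $[n]=\{1,\dots,n\}$ and denote standard basis vectors by $e_a$. For a matrix $P$, row $x$ is $P_x$, and $P_{I,J}$ is the submatrix with rows $I$ and columns $J$.

## 3 Hiding mediators in a CBN

### 3.1 The problem

Fix a dag $G$, a treatment $X$ with range $[m]$, and a descendant $Y\neq X$ with range $[n]$, where $m,n\ge2$. Also fix a possibly empty set $\vec W$ of observed covariates, none of which is $X$ or a descendant of $X$. All probabilities are conditional on a fixed event $\vec W=\vec w$ of positive probability. The remaining variables are *hidden* and may have any finite ranges.

The *response* is the random function $f:[m]\to[n]$ given by $f(x)=Y_x$. Its *table* is the stochastic matrix $P_{xy}=\Pr(f(x)=y)$. Let $\Pi_G(P)$ be the set of laws of $f$ in CBNs with dag $G$ and table $P$. Let $P^\otimes$ be the law with table $P$ under which $f(1),\dots,f(m)$ are independent.

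A *query* is a real-valued function $g$ of the response, and its value is $\mathbb E\,g(f)$. Values of queries are thus linear combinations of probabilities of Boolean combinations of the formulas $[X\gets x](Y=y)$. A query is *identified in $G$* if its value is constant on $\Pi_G(P)$ for every $P$.

**Example 3.1.** Consider $X\to Z\to Y$, with $m=2$ and $n=3$. Under treatment 1, $Z$ is equally likely to be *low* or *medium*. Under treatment 2, it is equally likely to be *medium* or *high*. The outcome is 1 if $Z$ is low, 3 if $Z$ is high, and uniform if $Z$ is medium. The table has rows $\frac16(4,1,1)$ and $\frac16(1,1,4)$. The laws of $(Y_1,Y_2)$ with $Z$ included and with $Z$ summed out of the CBN are, respectively,

$$
\frac1{36}\begin{pmatrix}6&3&15\\0&3&3\\0&0&6\end{pmatrix}
\qquad\text{and}\qquad
\frac1{36}\begin{pmatrix}4&4&16\\1&1&4\\1&1&4\end{pmatrix}.
$$

The two CBNs disagree about whether treatment 2 can ever do harm. But both give $\Pr(Y_2>Y_1)-\Pr(Y_2<Y_1)=21/36$.

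### 3.2 Converting a CBN to a chain

A *$k$-chain* is a CBN with dag $X\to Z_1\to\dots\to Z_k\to Y$. Its response is the composition of its response functions, and its table is the product of the corresponding cpts. We can picture one particle for each treatment. The particles move independently until they meet, and stay together afterward.

Let $\Pi_k(P)$ be the set of laws of responses of $k$-chains with table $P$. Since a mediator may copy its parent,

$$
\{P^\otimes\}=\Pi_0(P)\subseteq\Pi_1(P)\subseteq\cdots .
$$

We denote the union by $\Pi_\infty(P)$.

**Definition 3.2.** A variable is *relevant* if it has a directed path to $Y$, possibly of length zero, that avoids $X$ and $\vec W$. The dag $G$ is *sequential* if every directed path from $X$ to $Y$ contains a parent of every relevant variable. The *depth* $d(G)$ is the largest number of interior vertices on a chordless directed path from $X$ to $Y$.

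The depth is zero iff $X$ is a parent of $Y$. Markov chains of any order are sequential. So is the dag of a Markov decision process with a randomized Markov policy, where $X$ is the initial state and $Y$ the final state. A dag is not sequential if $Y$ has a hidden parent that is not a descendant of $X$.

**Theorem 3.3.** *Let $P$ be any table.*

*(a) $\Pi_{d(G)}(P)\subseteq\Pi_G(P)$.*

*(b) If $G$ is sequential, then $\Pi_G(P)\subseteq\Pi_\infty(P)$. If also $d(G)=0$, then $\Pi_G(P)=\{P^\otimes\}$.*

*(c) If $G$ is not sequential, then $\Pi_G(P)$ contains every law with table $P$.*

**Proof.** In the constructions for (a) and (c), $X$ and the covariates are uniform regardless of their parents, and all hidden variables not mentioned are constant.

For (a), place the cpts of the chain along a chordless path with $d(G)$ interior vertices. Each vertex after $X$ has exactly one parent on the path, and its other parents have the same values under all treatments. So the response has the same law as in the chain.

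For (b), list the relevant variables in topological order as $V_1,\dots,V_N=Y$, and put $V_0=X$. Each relevant variable has a parent on a directed path from $X$, so it is a descendant of $X$. The response functions of the relevant variables are therefore independent of the event $\vec W=\vec w$. We may substitute $\vec w$ into their cpts and discard $\vec W$. All their remaining parents are among $V_0,\dots,V_N$.

For $t<N$, let $S_t$ consist of the variables $V_s$ with $s\le t$ that have a child $V_r$ with $r>t$. Let $S_N=\{Y\}$. Then

$$
S_0=\{X\},\qquad Pa(V_t)\subseteq S_{t-1},\qquad S_t\subseteq S_{t-1}\cup\{V_t\}.
$$

Form a chain whose $t$th variable ranges over settings of $S_t$. Its $t$th cpt samples $V_t$ and forgets the variables outside $S_t$.

We claim that, in the original CBN, two treatments that give the same values to $Pa(V_t)$ give the same values to all of $S_{t-1}$. Let $A\in S_{t-1}\setminus Pa(V_t)$. There is a directed path from $A$ to $Y$ whose later vertices all have index at least $t$, and this path avoids $Pa(V_t)$. Since $G$ is sequential, every directed path from $X$ to $A$ must meet $Pa(V_t)$. For fixed response functions, the value of $A$ therefore depends on the treatment only through $Pa(V_t)$. This proves the claim.

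Now condition on $F_{V_1},\dots,F_{V_{t-1}}$. Two treatments consult the same row of the cpt for $V_t$ iff they give the same setting to $S_{t-1}$, and distinct rows give independent values. This is the rule by which the particles move in the chain, so the two responses have the same law.

If $d(G)=0$, then the path $X\to Y$ contains a parent of every relevant variable, and by acyclicity this parent is $X$. Different treatments then consult disjoint sets of rows, so their outcomes are independent.

For (c), let $\pi$ be a law with table $P$. Choose a relevant variable $V$ and a directed path $\rho$ from $X$ to $Y$ that contains no parent of $V$. Then $V$ is not on $\rho$. Follow a directed path from $V$ to $Y$ avoiding $X$ and $\vec W$ until it first meets $\rho$, at a vertex $J$. Call this segment $\sigma$.

Let $V$ range over functions $h:[m]\to[n]$, and make every row of its cpt equal to $\pi$. Copy $h$ along $\sigma$ and the treatment $x$ along $\rho$. Let $J$ compute $h(x)$, and copy the result along $\rho$ to $Y$. No parent of $V$ lies on $\rho$ or $\sigma$, so every treatment consults the same row of the cpt for $V$. The response is thus $h$, which has law $\pi$. ∎

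### 3.3 Determinantal queries

**Definition 3.4.** For $I\subseteq[m]$ and $J\subseteq[n]$ of equal size, let

$$
D_{I,J}(f)=\det\big(\mathbf 1[f(i)=j]\big)_{i\in I,\,j\in J},
$$

with $D_{\emptyset,\emptyset}=1$. A query is *determinantal* if it is a linear combination of the $D_{I,J}$. It is *additive* if it has the form $\sum_x g_x(f(x))$.

If $f$ maps $I$ bijectively onto $J$, then $D_{I,J}(f)$ is the sign of that bijection. Otherwise it is zero. The additive queries are those spanned by the $D_{I,J}$ with $|I|\le1$; they are the interventional queries.

There is a simple test for being determinantal. For treatments $i\ne j$, let $f^{ab}$ be $f$ modified to take the value $a$ at $i$ and $b$ at $j$, and define

$$
\Delta_{ij}^{ab}g(f)=g(f^{aa})+g(f^{bb})-g(f^{ab})-g(f^{ba}).
$$

**Lemma 3.5.** *A query $g$ is determinantal iff $\Delta_{ij}^{ab}g=0$ for all $i\ne j$ and all $a,b$. The determinantal queries form a space of dimension $\binom{m+n-1}{m}$.*

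**Proof.** If $i,j\in I$, multilinearity expresses $\Delta_{ij}^{ab}D_{I,J}$ as a determinant with two equal rows. Otherwise $D_{I,J}$ ignores $f(i)$ or $f(j)$. In both cases $\Delta_{ij}^{ab}D_{I,J}=0$.

Conversely, every query has a unique expansion

$$
g(f)=\sum_h c_h\prod_{i\in\operatorname{dom}h}\mathbf 1[f(i)=h(i)],
$$

where $h$ ranges over partial functions from $[m]$ to $[n-1]$. For $a<n$, the equation $\Delta_{ij}^{an}g=0$ says that $c_h=0$ whenever $h(i)=h(j)=a$. So only injective $h$ occur. For $a,b<n$, the equation $\Delta_{ij}^{ab}g=0$ then says that $c_h$ changes sign when two values of $h$ are exchanged. Grouping terms by the domain and image of $h$ expresses $g$ as a combination of the $D_{I,J}$ with $J\subseteq[n-1]$.

These $D_{I,J}$ involve disjoint sets of monomials, so they form a basis. Their number is $\sum_k\binom mk\binom{n-1}k=\binom{m+n-1}m$. ∎

The next lemma is the Karlin–McGregor identity in the form that we need.

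**Lemma 3.6.** *Every law in $\Pi_\infty(P)$ satisfies*

$$
\mathbb E\,D_{I,J}(f)=\det P_{I,J}\qquad\text{for all }I,J\text{ of equal size}. \tag{1}
$$

**Proof.** Represent each response function of the chain by its 0–1 matrix. That matrix has independent rows, so the expectation of each of its minors is the corresponding minor of the cpt. The matrix of $f$ is the product of these independent matrices. Expand its minor by the Cauchy–Binet formula, take expectations, and apply the formula again to the product of the cpts. ∎

For the converse, one mediator with one random row suffices.

**Lemma 3.7.** *Let $i\ne j$, let $\nu\in\mathbb R^n$ be nonnegative and nonzero, and let $s,t\ge0$ satisfy $s\nu\le P_i$ and $t\nu\le P_j$. Then $\Pi_1(P)$ contains a law in which the pair $(f(i),f(j))$ and the other values $f(x)$ are mutually independent, and*

$$
\Pr(f(i)=a,\ f(j)=b)=P_{ia}P_{jb}-st\,\nu_a\nu_b\qquad(a\ne b).
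$$

**Proof.** Put $|\nu|=\sum_a\nu_a$, and give $Z$ the range $[n]\cup\{*\}$. If $Z=a\in[n]$, then $Y=a$. If $Z=*$, then $Y$ has distribution $\nu/|\nu|$. Treatment $i$ leads to $*$ with probability $s|\nu|$ and to $a$ with probability $P_{ia}-s\nu_a$. Treatment $j$ behaves similarly, with $t$ in place of $s$. Every other treatment $x$ leads to $a$ with probability $P_{xa}$.

The table is $P$. If $i$ and $j$ received separate draws at $*$, the law would be $P^\otimes$. They are both at $*$ with probability $st|\nu|^2$, so sharing the draw removes mass $st\,\nu_a\nu_b$ from each pair $a\ne b$. ∎

**Theorem 3.8.** *The queries identified in $G$ are:*

*(a) all queries, if $G$ is sequential and $X$ is a parent of $Y$;*

*(b) exactly the determinantal queries, if $G$ is sequential and $X$ is not a parent of $Y$;*

*(c) exactly the additive queries, if $G$ is not sequential.*

*An identified query has value $\mathbb E_{P^\otimes}g$. Any other query is nonconstant on $\Pi_G(P)$ for almost every $P$.*

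**Proof.** Part (a) follows from Theorem 3.3(b). The value of an identified query is as stated because $P^\otimes\in\Pi_G(P)$.

In (b), determinantal queries are identified by Theorem 3.3(b) and Lemma 3.6. If $g$ is not determinantal, choose $i,j,a,b$ with $\Delta_{ij}^{ab}g\ne0$; necessarily $a\neq b$. For positive $P$, apply Lemma 3.7 with $\nu=e_a+e_b$ and small $s,t>0$. The resulting law belongs to $\Pi_G(P)$ by Theorem 3.3(a), and it gives $g$ the value

$$
\mathbb E_{P^\otimes}g+st\,\mathbb E_{P^\otimes}\Delta_{ij}^{ab}g .
$$

The last expectation is a polynomial in $P$. At the 0–1 matrix of a function $f$, it equals $\Delta_{ij}^{ab}g(f)$. So it does not vanish identically on the stochastic matrices, and hence is nonzero almost everywhere.

In (c), the value of an additive query is determined by $P$. If $g$ is not additive, some signed measure $\eta$ annihilates all additive queries but not $g$. For positive $P$ and small $\varepsilon$, the measure $P^\otimes+\varepsilon\eta$ is a law with table $P$. It belongs to $\Pi_G(P)$ by Theorem 3.3(c). ∎

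### 3.4 Discussion

First, nothing is lost by summarizing the data in $P$. The CBNs constructed above that share a table agree on all observational and interventional distributions of the observed variables. In a sequential dag, moreover, $f$ is independent of $X$ given $\vec W=\vec w$. So $P$ can be estimated without experiments, provided that every treatment has positive probability.

Second, determinantal queries include quantities of practical interest. If $u(a,b)=-u(b,a)$, then $u(f(1),f(2))=\sum_{a<b}u(a,b)D_{\{1,2\},\{a,b\}}(f)$. In every sequential dag, therefore,

$$
\Pr(Y_2>Y_1)-\Pr(Y_2<Y_1)=\sum_{a<b}(P_{1a}P_{2b}-P_{1b}P_{2a}).
$$

The left side compares two outcomes of one individual. The right side is the Mann–Whitney comparison of two different individuals. In general they can have opposite signs, which is known as Hand's paradox (Hand 1992; Fay et al. 2018). In a sequential dag they are equal, although $Y_1$ and $Y_2$ may be strongly dependent.

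Third, a single formula can be determinantal without being additive. The indicator of $(Y_1,Y_2)\in\{(1,1),(1,2),(3,1)\}$, for $n=3$, is $\mathbf 1[f(1)=1]-D_{\{1,2\},\{1,3\}}$. This event has probability $1/4$ in both CBNs of Example 3.1.

Finally, changing one row of one cpt in a chain changes $P$ by a matrix of rank at most one. Theorem 3.8(b) is thus analogous to the classical fact that the functions affine along rank-one directions are the combinations of minors (Ball 1977).

## 4 Finding all the equality constraints

Theorem 3.8 concerns linear queries that are fixed before the table is known. It leaves room for constraints that depend on the table or are nonlinear in the law. Short chains do have such constraints, as we note at the end of this section. Long chains have none.

Let $L(P)$ be the affine space of signed measures on the functions $[m]\to[n]$ that satisfy (1). By Lemma 3.5, its dimension is $n^m-\binom{m+n-1}m$.

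**Theorem 4.1.** *If all entries of $P$ are positive, then $\Pi_{m-1}(P)$ has nonempty interior in $L(P)$. Consequently, if $G$ is sequential and $d(G)\ge m-1$, a polynomial vanishes on $\Pi_G(P)$ iff it vanishes on $L(P)$.*

One cannot prove this by averaging laws, since choosing among chains with a common coin would introduce a hidden cause shared by all treatments. We instead let each treatment toss its own coin. This operation is additive on cumulants.

For a finite set $B$, let $H_B$ be the space of vectors in $\mathbb R^B$ whose entries sum to zero. Given a random function $f:[k]\to B$ and test vectors $\varphi_1,\dots,\varphi_k\in\mathbb R^B$, put

$$
\Gamma_f=\mathbb E\prod_{x=1}^k\big(1+\xi_x\,\varphi_x(f(x))\big),
$$

where the $\xi_x$ are commuting indeterminates with $\xi_x^2=0$. The series for $\log$ and $\exp$ used below are then finite. The coefficient of $\prod_{x\in S}\xi_x$ in $\log\Gamma_f$ is multilinear in $(\varphi_x)_{x\in S}$, so it defines a tensor $\kappa_S(f)$, the *joint cumulant*.

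Adding a constant $c$ to $\varphi_x$ multiplies $\Gamma_f$ by $1+c\xi_x$, and so adds $c\xi_x$ to its logarithm. Hence $\kappa_S(f)\in H_B^{\otimes S}$ when $|S|\ge2$. The cumulants with $|S|=1$ are the rows of the table. By exponentiation, the law of $f$ is a polynomial function of its cumulants.

**Lemma 4.2.** *Let $f^0,\dots,f^r$ be independent responses of $d$-chains with the same treatments and outcomes, where $d\ge1$. Independently for each treatment $x$, choose a label $\ell(x)$, equal to $\ell$ with probability $\lambda_x^\ell$. Then $f(x)=f^{\ell(x)}(x)$ is distributed as the response of a $d$-chain, and*

$$
\kappa_S(f)=\sum_{\ell=0}^r\Big(\prod_{x\in S}\lambda_x^\ell\Big)\kappa_S(f^\ell).
$$

**Proof.** Let each mediator range over the disjoint union of the ranges of the corresponding mediators in the given chains. The first cpt chooses a label and takes the first step of that chain. The later cpts continue in the chosen chain. This realizes $f$.

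Since $\xi_x^2=0$, we have

$$
1+\xi_x\sum_\ell\lambda_x^\ell\varphi_x(f^\ell(x))=\prod_\ell\big(1+\xi_x\lambda_x^\ell\varphi_x(f^\ell(x))\big).
$$

Average first over the labels and then over the independent $f^\ell$. This shows that $\Gamma_f$ is the product of the $\Gamma_{f^\ell}$, with $\lambda_x^\ell\xi_x$ substituted for $\xi_x$ in the $\ell$th factor. Now take logarithms. ∎

For $k\ge2$, let $C_k(B)$ be the span of the tensors $\kappa_{[k]}(f)$, where $f:[k]\to B$ ranges over responses of $(k-1)$-chains with arbitrary tables. This space is invariant under permutations of the tensor factors. Let $K_k(B)$ be the span of the products $v_1\otimes\dots\otimes v_k$ of vectors in $H_B$ in which two factors are equal. The quotient $H_B^{\otimes k}/K_k(B)$ is the $k$th exterior power of $H_B$, so

$$
\dim K_k([n])=(n-1)^k-\binom{n-1}k. \tag{2}
$$

**Lemma 4.3.** *$K_k(B)\subseteq C_k(B)$ for every finite $B$ and every $k\ge2$.*

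**Proof.** For $v\in H_B$, we have $v\otimes v=-\sum_{\{a,b\}}v_av_b\,(e_a-e_b)^{\otimes2}$, where the sum is over unordered pairs of distinct elements. So it suffices to fix $w=e_a-e_b$ with $a\ne b$ and show that $C_k(B)$ contains $w\otimes w\otimes H_B^{\otimes(k-2)}$. We use induction on $k$, for all $B$ simultaneously.

For $k=2$, take a constant mediator and an outcome uniform on $\{a,b\}$. The cumulant is $\frac14\,w\otimes w$.

Now let $k\ge3$ and $B'=B\cup\{*\}$. Let $f:[k-1]\to B'$ be the response of a $(k-2)$-chain. For $c\in\{a,b\}$, let $f_c$ be $f$ with the outcome $*$ replaced by $c$. Let $Q_c:\mathbb R^{B'}\to\mathbb R^B$ be the linear map that sends $e_*$ to $e_c$ and fixes the other basis vectors. We claim that

$$
\Big(\big(Q_a^{\otimes(k-1)}-Q_b^{\otimes(k-1)}\big)\kappa_{[k-1]}(f)\Big)\otimes w\in C_k(B). \tag{3}
$$

Add a treatment $k$ that passes deterministically through new values of the mediators and ends at $*$. Then append a step that fixes $B$ and sends $*$ to $a$ with probability $\theta$ and to $b$ otherwise. This is a $(k-1)$-chain. Its response $F$ equals $(f_a,a)$ with probability $\theta$ and $(f_b,b)$ otherwise. Putting $N=\theta\Gamma_{f_a}+(1-\theta)\Gamma_{f_b}$, we get

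$$
\log\Gamma_F=\log N+\xi_k\Big(\varphi_k(b)+\theta\,\langle w,\varphi_k\rangle\,\Gamma_{f_a}/N\Big).
$$

Divide $\kappa_{[k]}(F)$ by $\theta$ and let $\theta\to0$. Since $C_k(B)$ is closed, it contains $T\otimes w$, where $T$ is the tensor given by the coefficient of $\xi_1\cdots\xi_{k-1}$ in

$$
\Gamma_{f_a}/\Gamma_{f_b}=\exp R,\qquad R=\log\Gamma_{f_a}-\log\Gamma_{f_b}.
$$

Claim (3) is the same statement with $R$ in place of $\exp R$. To obtain it, fix $j\in\{0,\dots,k-1\}$. Use Lemma 4.2 to combine $j$ independent copies of $f$, each with weight $1/k$, and the constant function $b$, with the remaining weight. Running the preceding argument on this response replaces $R(\xi)$ by $jR(\xi/k)$. It therefore replaces $T$ by $k^{1-k}$ times the coefficient of $\xi_1\cdots\xi_{k-1}$ in $\exp(jR)$. This is a polynomial in $j$ of degree at most $k-1$, and its tensor product with $w$ lies in $C_k(B)$ for $k$ values of $j$. By interpolation, the same is true of its linear coefficient. This proves (3).

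By linearity and the induction hypothesis, (3) remains true with any element of $K_{k-1}(B')$ in place of $\kappa_{[k-1]}(f)$. Put $u=e_*-e_b$. Let $v\in H_B$, and let $\tau$ be a tensor product of $k-3$ vectors in $H_B$. By polarization, $(v\otimes u+u\otimes v)\otimes\tau$ belongs to $K_{k-1}(B')$. Since $Q_au=w$ and $Q_bu=0$, applying (3) and permuting factors gives

$$
(v\otimes w\otimes w+w\otimes v\otimes w)\otimes\tau\in C_k(B).
$$

Consider the three tensors obtained by putting $v$ in one of the first three positions, $w$ in the other two, and $\tau$ after them. By permutation invariance, the sum of any two of them lies in $C_k(B)$. Hence each of them does. In particular, $w\otimes w\otimes v\otimes\tau\in C_k(B)$. ∎

**Proof of Theorem 4.1.** For the response $f:[m]\to[n]$ of an $(m-1)$-chain with any table, define a polynomial map on $\mathbb R^m$ by

$$
\Psi_f(\lambda)=\Big(\kappa_S(f)\prod_{x\in S}\lambda_x\Big)_{S\subseteq[m],\ |S|\ge2}.
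$$

Let $\mathcal E$ be the span of the first partial derivatives of all these maps at all points. A linear functional that vanishes on $\mathcal E$ is constant along each $\Psi_f$. Distinct sets $S$ give distinct nonconstant monomials, so the functional vanishes on each $\kappa_S(f)$ separately. Thus $\mathcal E$ contains every $\kappa_S(f)$, placed in coordinate $S$. In particular, each $\Psi_f$ takes values in $\mathcal E$.

An $(|S|-1)$-chain with treatment set $S$ extends to an $(m-1)$-chain with treatment set $[m]$, by adding arbitrary rows and copying steps. So Lemma 4.3 and (2) give

$$
\dim\mathcal E\ \ge\ \sum_{k=2}^m\binom mk\left((n-1)^k-\binom{n-1}k\right)=n^m-\binom{m+n-1}m=\dim L(P).
$$

Choose responses $f^1,\dots,f^r$, with repetitions allowed, such that one partial derivative of each $\Psi_{f^\ell}$, at a suitable point, gives a basis of $\mathcal E$. The polynomial map

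$$
\Psi(\lambda^1,\dots,\lambda^r)=\sum_{\ell=1}^r\Psi_{f^\ell}(\lambda^\ell)
$$

then has a differential that is onto $\mathcal E$ at some point, and hence on a dense set of points. So the image of the box $0<\lambda_x^\ell<\frac1r\min_{i,y}P_{iy}$ contains a nonempty open subset $O$ of $\mathcal E$.

Fix a point of this box, and let $P^\ell$ be the table of $f^\ell$. Put

$$
\lambda_x^0=1-\sum_{\ell\ge1}\lambda_x^\ell,\qquad P_x^0=\frac1{\lambda_x^0}\Big(P_x-\sum_{\ell\ge1}\lambda_x^\ell P_x^\ell\Big).
$$

The matrix $P^0$ is stochastic. Let $f^0$ have law $(P^0)^\otimes$, so that its cumulants of order at least two vanish. Lemma 4.2 now produces a law in $\Pi_{m-1}(P)$ whose cumulants of order at least two are $\Psi(\lambda^1,\dots,\lambda^r)$.

Sending cumulants to laws therefore defines a continuous injection from $O$ into $\Pi_{m-1}(P)\subseteq L(P)$. Restrict it to a nonempty affine slice of $O$ of dimension $\dim L(P)$. By invariance of domain, the image is open in $L(P)$. The second assertion follows from Theorem 3.3 and Lemma 3.6. ∎

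Some condition on depth is necessary. The response of a 1-chain is obtained, as in Lemma 4.2, from random constant functions, one for each value of the mediator. All its cumulants are thus symmetric tensors. For $n\ge3$, the symmetric tensors form a proper subspace of $K_3([n])$. So $\Pi_1(P)$ has empty interior in $L(P)$ whenever $m,n\ge3$.

## 5 Bounding counterfactual probabilities

The most common counterfactual question concerns an individual who received treatment $i$ and had outcome $a$, and asks what treatment $j\ne i$ would have produced. Write $p=P_i$, $q=P_j$, and $\pi(a,b)=\Pr(Y_i=a\wedge Y_j=b)$. In a sequential dag, the answer is the distribution $\pi(a,\cdot)/p_a$. We can describe its possible values completely.

**Theorem 5.1.** *Let $G$ be sequential with $d(G)\ge1$, and fix $a$. A vector $(\pi(a,b))_{b\ne a}$ arises from a law in $\Pi_G(P)$ iff*

$$
\max(0,\ p_aq_b-p_bq_a)\ \le\ \pi(a,b)\ \le\ p_aq_b\qquad\text{for all }b\ne a. \tag{4}
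$$

**Proof.** By Theorem 3.3(b), it suffices to prove necessity for chains. Identity (1) gives $\pi(a,b)-\pi(b,a)=p_aq_b-p_bq_a$, which implies the lower bound. For the upper bound, generate the two particles from independent trajectories, making the second follow the first once they meet. If the particles end at $a\ne b$, they never met, so the independent trajectories also end at $a$ and $b$. That has probability $p_aq_b$.

For sufficiency, put $c_b=p_aq_b-\pi(a,b)$. Then (4) says that $0\le c_b\le\min(p_aq_b,\,p_bq_a)$. If $p_aq_a=0$, every $c_b$ is zero and $P^\otimes$ works. Otherwise, apply Lemma 3.7 with

$$
s=p_a,\qquad t=q_a,\qquad \nu_a=1,\qquad \nu_b=\frac{c_b}{p_aq_a}\quad(b\ne a).
$$

The bounds on $c_b$ give $s\nu\le p$ and $t\nu\le q$, and $st\,\nu_a\nu_b=c_b$. The resulting law belongs to $\Pi_G(P)$ by Theorem 3.3(a). ∎

For variables with values 0 and 1, put $r_x=\Pr(Y_x=1)$. The probability of necessity and sufficiency, $\Pr(Y_0=0\wedge Y_1=1)$, ranges over

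$$
\big[\max(0,\,r_1-r_0),\ r_1(1-r_0)\big].
$$

The lower endpoint is that of Tian and Pearl (2000). The upper endpoint is the Galhotra–Halpern value for $X\to Y$, so summing out sequential mediators can only increase this probability. With more outcomes, both endpoints can improve on the bounds implied by the marginals alone. For the table of Example 3.1, the marginals give $\pi(1,3)\in[12/36,\,24/36]$, whereas (4) gives $[15/36,\,16/36]$.

We next consider *monotonicity*, the assumption that $Y_1\le\dots\le Y_m$ with probability 1. For a binary outcome, it identifies the law of the response. For three or more outcomes, it does not do so in general causal models. It does in sequential dags, with no monotonicity assumption on the mediators. Recall that a matrix is *totally nonnegative* if all its minors are nonnegative.

**Theorem 5.2.** *$\Pi_\infty(P)$ contains a monotone law iff $P$ is totally nonnegative. This law is unique, and for $h_1\le\dots\le h_m$ it satisfies*

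$$
\Pr(Y_1\le h_1\wedge\dots\wedge Y_m\le h_m)=\det\Big(\sum_{y\le h_j}P_{iy}-\mathbf 1[i<j]\Big)_{i,j=1}^m. \tag{5}
$$

**Proof.** If $f$ is nondecreasing, then $D_{I,J}(f)\ge0$. So (1) shows that total nonnegativity is necessary.

For sufficiency, we use the theorem that every square totally nonnegative matrix is a product of nonnegative upper and lower bidiagonal matrices (Cryer 1976; see Fallat and Johnson 2011, Chapter 2). Pad $P$ with zeros to make it square, factor it, and delete the surplus rows of the first factor and columns of the last. This gives $P=B_1\cdots B_N$. Each factor has *ordered support*: if $z<z'$ and $B_t(z,u)B_t(z',u')>0$, then $u\le u'$.

To make the factors stochastic, put $\eta_t=B_{t+1}\cdots B_N\mathbf 1$, so that $\eta_0$ and $\eta_N$ are all-ones vectors. Discard the intermediate states at which $\eta_t$ vanishes, since they contribute nothing to the product. The matrices with entries $B_t(z,u)\eta_t(u)/\eta_{t-1}(z)$ are stochastic, have ordered support, and multiply to $P$. In the chain with these cpts, every response function is almost surely nondecreasing, and so is their composition.

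To prove (5), consider the query

$$
g(f)=\det\big(\mathbf 1[f(i)\le h_j]-\mathbf 1[i<j]\big)_{i,j=1}^m .
$$

Applying any of the operators in Lemma 3.5 gives a determinant with two equal rows, so $g$ is determinantal. Its value is therefore $\mathbb E_{P^\otimes}g$, which by multilinearity is the right side of (5).

Now let $f$ be nondecreasing. Let $s_i$ be the least $j$ with $f(i)\le h_j$, or $m+1$ if there is none. The $s_i$ are nondecreasing, and entry $(i,j)$ of the matrix is $\mathbf 1[j\ge s_i]-\mathbf 1[j\ge i+1]$. If $s_i\le i$ for all $i$, the matrix is lower triangular with unit diagonal. Otherwise, the largest $i$ with $s_i>i$ has $s_i=i+1$, and row $i$ is zero. So on nondecreasing functions, $g$ is the indicator of the event in (5).

Finally, (5) determines the joint distribution function. Under monotonicity, arbitrary thresholds $h_i$ can be replaced by the nondecreasing thresholds $\min_{j\ge i}h_j$ without changing the event. ∎

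**Corollary 5.3.** *If $m=2$, a single law in $\Pi_\infty(P)$ attains the lower bounds in (4) for all pairs $a\ne b$ simultaneously.*

**Proof.** Take $p=P_1$ and $q=P_2$. Order the outcomes by increasing $q_a/p_a\in[0,\infty]$, placing those with $p_a=q_a=0$ anywhere. In this order, $P$ is totally nonnegative. For $a<b$, the monotone law has $\pi(b,a)=0$, and then (1) gives $\pi(a,b)=p_aq_b-p_bq_a$. ∎

Since $P^\otimes$ attains all the upper bounds, summing (4) over any set of pairs $a\ne b$ gives bounds that are sharp over all sequential dags. This covers the probabilities of benefit and of harm for ordinal outcomes. For instance, the least possible probability that the treatment changes the outcome is $\sum_{a<b}|p_aq_b-p_bq_a|$.

We have not described all the inequalities that hold on $\Pi_\infty(P)$. The next result indicates that no simple description should be expected for many treatments. The *nonnegative rank* of $P$ is the least number of nonnegative rank-one matrices that sum to $P$.

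**Theorem 5.4.** *Some law in $\Pi_\infty(P)$ is concentrated on functions with at most $r$ distinct values iff $P$ has nonnegative rank at most $r$.*

**Proof.** After normalization, a decomposition of $P$ into at most $r$ nonnegative rank-one matrices is a 1-chain whose mediator has at most $r$ values.

Conversely, take a chain whose response almost surely has at most $r$ values. Form the layered digraph whose vertices are the values of its variables and whose edges are the positive cpt entries. If there were $r+1$ vertex-disjoint paths from the first layer to the last, the particles would follow all of them with positive probability, giving $r+1$ distinct outcomes. So by Menger's theorem, some set $S$ of at most $r$ vertices meets every such path. By the Markov property,

$$
P_{xy}=\sum_{s\in S}\Pr(\text{the trajectory from }x\text{ first meets }S\text{ at }s)\,\Pr(\text{the trajectory from }s\text{ ends at }y).
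$$

This is the required decomposition. ∎

Computing nonnegative rank is NP-hard (Vavasis 2009), and normalizing the rows of a matrix does not change it. So it is NP-hard to decide, given $P$ and $r$, whether hidden mediators can make it certain that there are at most $r$ distinct potential outcomes.

## 6 Dropping independence within cpts

One might hope to avoid the dependence on mediators by coupling the rows of a cpt differently, for example through common quantiles or the Gumbel-max construction of Oberst and Sontag (2019). The following lemma rules this out. It uses the fact that a cpt with only one nondeterministic row admits only one law for its response function (compare Grimmett and Holmes 2025, Theorem 2.3).

**Lemma 6.1.** *For every $\pi\in\Pi_\infty(P)$, there is a chain with table $P$ whose response has law $\pi$ in every Markovian model.*

**Proof.** Start with a chain whose independent model gives $\pi$. Consider one of its cpts, with rows indexed by $z_1,\dots,z_N$ and values in a disjoint set $B$. Replace it by $N$ steps, where the variable after step $t$ has range $\{z_{t+1},\dots,z_N\}\cup B$. Step $t$ sends $z_t$ to a value drawn from row $z_t$ and fixes all other values.

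Each new cpt has at most one nondeterministic row. In a Markovian model the $N$ draws are independent, since they belong to different variables. So the composition of the steps has the same law as the original response function has in the independent model. Make this replacement for every arrow of the chain. ∎

Define a *semantics* to be any rule that selects a Markovian model for each CBN. The rule may depend on the entire network. A query is *stable* under a semantics if it has the same value in any two chains with the same table.

**Theorem 6.2.** *Every determinantal query is stable under the Galhotra–Halpern semantics. Conversely, if a query $g$ is stable under some semantics, then $g$ is determinantal, and that semantics gives it the value $\mathbb E_{P^\otimes}g$ in every chain with table $P$.*

**Proof.** The first statement is Lemma 3.6. For the second, Lemma 6.1 shows that every semantics realizes every law in $\Pi_\infty(P)$ on some chain with table $P$. So the value of a stable query is constant on $\Pi_\infty(P)$, and this constant is $\mathbb E_{P^\otimes}g$. Theorem 3.8(b), applied to $X\to Z\to Y$, shows that $g$ is determinantal. ∎

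In particular, no semantics makes the probability of necessity and sufficiency stable.

We can also decline to choose a semantics, and ask how much knowledge of the mediators' cpts could ever reveal. This is the question of Dawid, Humphreys, and Musio (2019). Fix $i\ne j$ and $a\ne b$, and let $p=P_i$ and $q=P_j$. For a CBN $M$, let $\mathrm{LB}(M)$ and $\mathrm{UB}(M)$ be the least and greatest values of $\Pr(Y_i=a\wedge Y_j=b)$ over all Markovian models of $M$.

**Corollary 6.3.** *As $M$ ranges over all CBNs with a sequential dag and table $P$,*

$$
\max_M\mathrm{LB}(M)=p_aq_b,\qquad \min_M\mathrm{UB}(M)=\max(0,\ p_aq_b-p_bq_a).
$$

*Every number between these two equals both $\mathrm{LB}(M)$ and $\mathrm{UB}(M)$ for some chain $M$.*

**Proof.** The independent model is Markovian. So by Theorems 3.3 and 5.1, the interval $[\mathrm{LB}(M),\mathrm{UB}(M)]$ always meets the interval in (4). Conversely, by Theorem 5.1 and Lemma 6.1, each point of the interval in (4) is the only possible value for some chain. ∎

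Dawid, Humphreys, and Musio (2019, Theorem 5) obtain this least upper bound when all variables are binary. They also show that a chain of binary mediators, unobserved in the individual, never raises the lower bound above $\max(0,\,r_1-r_0)$. With larger ranges, Corollary 6.3 shows that the lower bound can be raised to $r_1(1-r_0)$, and the construction in Lemma 6.1 does so with a single three-valued mediator. No sequential network of mediators can raise it further.
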